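# Attack-Triggered Link Isolation in Auxiliary Network-Enabled Microgrid Control: The Exact Growth Exponent of the Worst-Case Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vaishnav, Jain and Sharma protect frequency restoration and power sharing in an islanded microgrid with an auxiliary layer of gain $\beta$. The same layer detects corrupted links, which may be isolated as long as the network stays connected. This paper determines how accurate that combination can be in their linear secondary-control model. We assume that links are isolated and restored instantly in both layers, and that injections of Euclidean norm at most $\bar D$ do not trigger isolation. The attacker then controls the topology as well as the injection. For every fixed $\beta\ge0$, we prove that the worst-case Euclidean error over undirected networks of $n$ generators is

$$\bar D\,n^{\frac32-\min\left\{\frac13,\ \frac1{\sqrt{1+\beta^2}}\right\}+o(1)}$$

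in both control loops. For $\beta<2\sqrt2$ it is $\Theta(\bar Dn^{7/6})$, the same order as with no auxiliary layer. For every larger gain it is polynomially worse. The lower bounds come from two explicit attacks, and the matching upper bound comes from a Lyapunov function built on an optimal clustering of points in the plane.

**Index Terms:** AC microgrids, auxiliary layer, link isolation, lower bounds, resilient control, switching networks.

## I. Introduction

Secondary control of an islanded AC microgrid depends on messages exchanged among its distributed generators (DGs), and false data injection (FDI) can corrupt these messages. Gusrialdi, Qu and Simaan [2] proposed countering bounded injections with a hidden layer coupled to the consensus dynamics through a large gain. Gusrialdi and Qu [3] used such a layer to identify attacked links. Vaishnav, Jain and Sharma [1] applied both ideas to frequency restoration and power sharing. They stated error bounds proportional to $1/\sqrt{1+\beta^2}$, and suggested improving accuracy further by isolating a corrupted link for the duration of the attack, provided a spanning tree remains. An event-triggered auxiliary layer was later studied in [4].

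The error analysis in [1] is for a fixed graph. An isolation rule, however, lets the attacker remove a link by corrupting it visibly, and restore it by stopping. Link-breaking adversaries were studied in [5], topology switching as a defense in [6], and FDI in switched vehicle platoons in [7]. We ask what an attacker gains by coordinating isolations with a second injection that is too small to be isolated.

By duality, this is a question about the Euclidean length of a trajectory of a switching consensus system with complex gain $1-j\beta$. For a fixed matrix and a real gain, that length is at most of the order of the square root of the logarithm of the condition number [8]. Related quantities for real averaging processes are the local divergence [9] and the $s$-energy [10]. Under switching, the usual quadratic Lyapunov argument [11] gives $O(n^{3/2})$. At $\beta=0$, so does the pairwise-distance potential of [12]. We know of no earlier bound with a smaller exponent, even at $\beta=0$.

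Under Assumption 1 below (instantaneous isolation in both layers, connectivity at all times, and a bounded residual injection), the contributions are as follows.

i) We bound the error on every network by $\bar Dn^{\gamma(\beta)+o(1)}$ for fixed $\beta$, where

$$\gamma(\beta)=\max\Big\{\frac76,\ \frac32-\frac1{\sqrt{1+\beta^2}}\Big\}.\tag{1}$$

ii) For $2\le r\le n^{1/3}$, we give a network of degree $2r$ whose worst-case error is $\Theta(\bar Dn\sqrt r)$, with constants independent of $\beta$. This attains the exponent $7/6$.

iii) For each fixed $\beta>0$, we construct networks on which the attacker uses the auxiliary layer as an amplifier. This attains the second exponent in (1).

Section II formulates the problem. Section III proves the upper bound, and Sections IV and V construct the attacks. Section VI illustrates the results, and Section VII concludes.

### A. Notations and Mathematical Preliminaries

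Let $j=\sqrt{-1}$, and let $\|\cdot\|$ be the Euclidean norm. We identify $\mathbb C$ with the plane, with $\langle x,y\rangle=\operatorname{Re}(\bar xy)$. Graphs are simple and undirected, and have unit weights unless stated otherwise. The Laplacian is $L$, and $Q=L+G$.

In the *frequency loop*, $G\ne0$ is the diagonal $0/1$ matrix marking the leaders, and the state space is $\mathcal X=\mathbb C^n$. In the *power loop*, $G=0$ and $\mathcal X=\{x\in\mathbb C^n:\sum_ix_i=0\}$. Throughout,

$$c=1-j\beta,\qquad b=|c|=\sqrt{1+\beta^2},\qquad \eta=\frac2{1+b}\in(0,1].$$

We use two standard facts.

**Lemma 1.** For a connected graph, the eigenvalues of $Q$ on $\mathcal X$ lie in $[n^{-2},2n]$.

*Proof.* The upper bound is Gershgorin's. For the lower bound, apply the Cauchy–Schwarz inequality along a path from node $i$ to a leader. In the power loop, use a path to a node $l$ with $|x_i-x_l|\ge|x_i|$, which exists because $x$ has zero mean. This gives $|x_i|^2\le n\,x^*Qx$. Now sum over $i$. ∎

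**Lemma 2 (Averaging).** Consider finitely many systems $\dot x=M_\sigma x+f_\sigma(t)$ with continuous $f_\sigma$, and continuous probabilities $\pi_\sigma(t)$. On a compact interval, each solution of $\dot x=\sum_\sigma\pi_\sigma(M_\sigma x+f_\sigma)$ is a uniform limit of solutions with the same initial state that switch finitely often among these systems.

*Proof.* Divide time into short slots, and use mode $\sigma$ for a duration $\int_{\rm slot}\pi_\sigma$ in each slot. By Gronwall's inequality, the solutions are uniformly bounded and equicontinuous. As the slots shrink, the indicator of mode $\sigma$ converges weakly to $\pi_\sigma$. Hence every subsequential limit solves the averaged integral equation, whose solution is unique. ∎

### B. Auxiliary Layer-Based Secondary Control

With frequency error $e=\omega-\omega^*\mathbf 1_n$, auxiliary state $z$ and injection $d$, the frequency controller of [1] is

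$$\dot e=-Qe-\beta Qz+Ld,\qquad \dot z=-Qz+\beta Qe.\tag{2}$$

The power controller of [1] has the same form with $G=0$. There, $e$ is the deviation of the droop-weighted powers $m_{P_i}P_i$ from their initial average, and $z$ is the negative of the auxiliary state with its constant mean removed. Setting $\beta=0$ disconnects the auxiliary layer.

## II. System Description and Problem Statement

### A. System Description

Let $n\ge2$ DGs communicate over a connected graph $\mathcal G$. The test in [1] compares each received value with a copy recovered through the auxiliary layer. We consider this test with a tolerance: large discrepancies cause isolation, and small ones are left to the resilient controller.

**Assumption 1.** An isolated link is removed in both directions and from both layers. Isolation and restoration are instantaneous, with no minimum dwell time. The only restriction on the isolated links is that the remaining graph be connected. A residual injection of norm at most $\bar D$ causes no isolation and enters through the Laplacian of the remaining graph.

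Accordingly, an *attack* consists of two signals:

- the Laplacian $L(t)$ of a connected spanning subgraph of $\mathcal G$, with finitely many switchings in bounded time;
- a piecewise continuous $d(t)\in\mathbb R^n$ with $\|d(t)\|\le\bar D$, which need not converge.

By linearity we take $\bar D=1$. With $\zeta=e+jz\in\mathcal X$, both loops become

$$\dot\zeta=-c\,Q(t)\zeta+L(t)d(t).\tag{3}$$

### B. Problem Statement

For either loop, define the worst-case error

$$\epsilon(\mathcal G,\beta)=\sup_{\text{attacks}}\ \limsup_{t\to\infty}\|e(t)\|.\tag{4}$$

Let $\mathcal E_n(\beta)$ be its maximum over connected graphs on $n$ nodes and, in the frequency loop, over leader sets. We address the following problems.

**(P1)** Bound $\mathcal E_n(\beta)$ from above.

**(P2)** Find an error that no choice of gain can remove.

**(P3)** Decide whether a large gain increases the error, and find the growth exponent of $\mathcal E_n(\beta)$.

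Since $\operatorname{Re}c=1$, unforced solutions of (3) satisfy $\frac{d}{dt}\|\zeta\|^2=-2\zeta^*Q\zeta$. By Lemma 1, they decay at least as fast as $\exp(-t/n^2)$. Any finite attack can be repeated after longer and longer pauses. Therefore (4) equals the supremum of $\|e(T)\|$ over all attacks and all $T$, starting from $\zeta(0)=0$.

By Lemma 2, lower bounds on (4) may be proved for an *averaged system*

$$\dot\zeta=-c\,(\mathbb E[L]+G)\zeta+\mathbb E[Ld].\tag{5}$$

Here the expectation is over finitely many admissible pairs $(L_\sigma,d_\sigma(t))$, with probabilities and injections continuous in time. The attacks that approximate (5) are deterministic.

## III. Error Bounds Valid on Every Network

The following theorem addresses (P1).

**Theorem 1 (Upper bound).** Let Assumption 1 hold. In both loops, a graph of maximum degree $\Delta$ satisfies $\epsilon(\mathcal G,\beta)\le2n\sqrt\Delta$ for all $\beta\ge0$. Moreover, with $C_\beta$ depending only on $\beta$,

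$$\mathcal E_n(\beta)\le C_\beta\begin{cases}n^{7/6},&\beta<2\sqrt2,\\ n^{7/6}\log n,&\beta=2\sqrt2,\\ n^{3/2-1/b},&\beta>2\sqrt2.\end{cases}\tag{6}$$

A node can move fast while dissipating little energy only if it has many neighbors with nearly its own value. The two lemmas below limit the energy that can be dissipated in such crowds.

The argument adapts the growing and merging discs of Jerrard [13] and Sandier [14]. Our points move, so we select the discs by minimizing a cost. Their motion then adds no term to the derivative of the Lyapunov function.

Fix points $p_1,\dots,p_N\in\mathbb C$ and a level $s>0$. For a nonempty index set $C$, let $x_C$ be the centroid of its points. Let $B_s(C)$ be the closed disc with center $x_C$ and radius $s|C|$. A partition $\mathcal P$ of the indices into *clusters* is *$s$-optimal* if it minimizes

$$J_s(\mathcal P)=\sum_{C\in\mathcal P}\Big(\sum_{i\in C}|p_i-x_C|^2-\frac{s^2|C|^3}3\Big).\tag{7}$$

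Take disjoint sets with sizes $m_a$ and centroids $x_a$, total size $M$ and joint centroid $x$. Merging them lowers (7) by

$$\Gamma=\frac{s^2}3\Big(M^3-\sum_am_a^3\Big)-\sum_am_a|x_a-x|^2.\tag{8}$$

For two sets, $\Gamma=\frac{m_1m_2}M(s^2M^2-|x_1-x_2|^2)$ and $|x_1-x|=\frac{m_2}M|x_1-x_2|$. Hence

$$\Gamma\ge0\iff\text{the two discs meet}\iff\text{the first disc lies in the merged disc}.\tag{9}$$

These formulas also make sense for positive real masses $m_a$. Call a set *$s$-cohesive* if $\Gamma>0$ for every partition of it into at least two parts.

**Lemma 3.** Every $s$-optimal partition has the following properties.

(a) The discs of distinct clusters have disjoint interiors.

(b) If $A$ is a nonempty subset of a cluster $C$, then $B_s(A)\subset B_s(C)$.

(c) It refines every $s'$-optimal partition with $s'>s$.

(d) If the points of a set $A$ lie in some disc of radius $s|A|/3$, then $A$ is contained in one cluster.

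*Proof.* If two discs had overlapping interiors, merging their clusters would give $\Gamma>0$. This proves (a). Splitting $C$ into $A$ and $C\setminus A$ cannot lower the cost, so (9) gives (b).

We next show that *an $s$-cohesive set $A$ is contained in one cluster*. Suppose it meets the clusters $C_1,\dots,C_k$ with $k\ge2$, and put $A_a=A\cap C_a$. The parts $A_a$ have $\Gamma>0$. By (9), applied to $A_a$ and $A\setminus A_a$, each of their discs lies in the merged disc.

Move $(m_1,x_1)$ linearly from $(|A_1|,x_{A_1})$ to $(|C_1|,x_{C_1})$, keeping the other parts fixed. By (b), $|x_1'|\le sm_1'$, so the first disc only grows. It therefore continues to meet the disc obtained by merging all the other parts. By (9), it stays inside the fully merged disc:

$$|x_1-x|+sm_1\le sM.$$

Since $Mx'=m_1'(x_1-x)+m_1x_1'$, this gives $|x'|\le sM'$. Thus the fully merged disc also only grows, and still contains the other discs. Finally,

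$$\begin{aligned}\Gamma'&=m_1'\big(s^2M^2-s^2m_1^2-|x_1-x|^2\big)-2m_1\langle x_1-x,x_1'\rangle\\&\ge m_1'\big(s^2M^2-(sm_1+|x_1-x|)^2\big)\ge0.\end{aligned}$$

Repeat this for $a=2,\dots,k$. At the end, $\Gamma>0$ for $C_1,\dots,C_k$, which contradicts optimality.

Every partition of an $s$-optimal cluster has $\Gamma\ge0$. With at least two parts, $\Gamma$ is strictly increasing in $s$. The cluster is thus $s'$-cohesive, which proves (c).

For (d), partition $A$ into at least two parts, and put $M=|A|$ and $W=\sum_{a<a'}m_am_{a'}$. Then $M^3-\sum m_a^3\ge M(M^2-\sum m_a^2)=2MW$. Also,

$$\sum_am_a|x_a-x|^2=\frac1M\sum_{a<a'}m_am_{a'}|x_a-x_{a'}|^2\le\frac49s^2MW.$$

So $\Gamma\ge(\frac23-\frac49)s^2MW>0$, and $A$ is $s$-cohesive. ∎

Call a pair $\{i,l\}$ *$s$-crowded* if it is contained in a set $A$ as in Lemma 3(d).

**Lemma 4 (Dissipation in crowds).** Let $\dot p_i=-c\sum_lw_{il}(t)(p_i-p_l)$ for $i=1,\dots,N$, with symmetric, nonnegative, piecewise constant weights. For every $s_0>0$,

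$$\int_0^\infty\sum_{\{i,l\}\ s_0\text{-crowded at time }t}w_{il}|p_i-p_l|^2\,dt\le\|p(0)\|^{2-\eta}\big(s_0N^{3/2}\big)^\eta.\tag{10}$$

*Proof.* Define

$$V_s(p)=\frac{s^2N^3}3+\min_{\mathcal P}J_s(\mathcal P),\qquad \Psi(p)=\int_{s_0}^\infty V_s(p)\,s^{-1-\eta}\,ds.$$

Since $\sum|C|^3\le N^3$, we have $V_s\ge0$. The one-cluster partition and the partition into singletons give $V_s\le\min\{\|p\|^2,s^2N^3\}$. Splitting the integral at $s=\|p\|N^{-3/2}$ and using $\eta\le1$, we obtain

$$0\le\Psi(p)\le\frac2\eta\|p\|^{2-\eta}N^{3\eta/2}.\tag{11}$$

*The gradient of $\Psi$.* Fix $p$. By Lemma 3(c), the optimal partition is unique and locally constant in $s$, except at finitely many levels where the number of clusters drops. Let $\mathcal P_s$ be the right-continuous choice. A set $C$ belongs to $\mathcal P_s$, $s\ge s_0$, on a possibly empty interval $I_C$. Define the locally Lipschitz map

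$$F(y)=\sum_C(y-x_C)\,\phi_C(|y-x_C|),\qquad \phi_C(\rho)=\int_{I_C}\mathbf 1\{s|C|>\rho\}\,s^{-1-\eta}\,ds.$$

Each $V_s$ is a minimum of finitely many quadratics, and is locally Lipschitz in $p$ uniformly in $s$. When the minimizer is unique, the gradient of $V_s$ with respect to $p_i$ is $2(p_i-x_C)$, where $C$ is the cluster of $i$. By Lemma 3(a) and (b), $p_i$ is interior to $B_s(C)$ and to no other disc of $\mathcal P_s$. Dominated convergence therefore gives $\nabla_{p_i}\Psi=2F(p_i)$.

*The derivative of $F$.* Let $U_s$ be the union of the open discs of $\mathcal P_s$. By Lemma 3, this union is disjoint and increases with $s$. Put $\tau(y)=\inf\{s\ge s_0:y\in U_s\}$. Then

$$\sum_C\phi_C(|y-x_C|)=\tau(y)^{-\eta}/\eta.$$

Exclude the finitely many circles $\partial B_s(C)$ for which $s$ is $s_0$ or a level where the partition changes. At any other point $y$, put $\rho=|y-x_C|$. The quantity $\rho\phi_C'(\rho)$ vanishes unless $s=\rho/|C|$ is interior to $I_C$, in which case it equals $-s^{-\eta}$.

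In that case $y\in\partial B_s(C)$. So $y\notin U_s$ by Lemma 3(a), while $y\in U_{s'}$ for all $s'>s$. Hence $s=\tau(y)>s_0$. At most one set $C$ can have this property, since two such discs would overlap just above level $s$. Consequently,

$$DF(y)\,\xi=\frac{\tau(y)^{-\eta}}\eta\big(\xi-\eta\langle\xi,u\rangle u\big),\tag{12}$$

where $u$ is a unit vector or zero. On $U_{s_0}$ we have $u=0$ and $\tau=s_0$.

*The derivative of $\Psi$.* We have $\langle c\xi,\xi\rangle=|\xi|^2$. For $|u|=1$,

$$\langle c\xi,u\rangle\langle\xi,u\rangle=\tfrac12\operatorname{Re}\big(c|\xi|^2+c\xi^2\bar u^2\big)\le\tfrac{1+b}2|\xi|^2=|\xi|^2/\eta.\tag{13}$$

Integrate (12) along the segment from $p_l$ to $p_i$, which meets the excluded circles in finitely many points. By (13),

$$\big\langle c(p_i-p_l),\,F(p_i)-F(p_l)\big\rangle\ge0.$$

If the pair is $s_0$-crowded, Lemma 3(d) places the whole segment in $U_{s_0}$. The left side then equals $s_0^{-\eta}|p_i-p_l|^2/\eta$. Along the dynamics, for almost every $t$,

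$$\dot\Psi=-2\sum_{\{i,l\}}w_{il}\big\langle c(p_i-p_l),F(p_i)-F(p_l)\big\rangle\le-\frac{2s_0^{-\eta}}\eta\sum_{s_0\text{-crowded}}w_{il}|p_i-p_l|^2.$$

Integrating and using (11) proves (10). ∎

Inequality (13) is the computation behind the sector of $L^p$ contractivity of symmetric Markov semigroups [15]. With Lemma 4 established, we return to the theorem.

*Proof of Theorem 1.* Let $\zeta(0)=0$, and let $v\in\mathcal X$ be a real unit vector. Let $p$ solve $\dot p=-cQ(T-t)p$ with $p(0)=v$. Since $Q$ is symmetric, differentiating $p(T-t)^\top\zeta(t)$ gives

$$|v^\top e(T)|\le\int_0^T\|L(T-t)p(t)\|\,dt.$$

Divide $[0,T]$ into windows of length $n^2$. Over each window, $\|p\|$ shrinks by a factor of at least $\exp(1)$. Summing the geometric series,

$$\epsilon(\mathcal G,\beta)\le2\sup\int_0^{n^2}\|L(t)p(t)\|\,dt.\tag{14}$$

The supremum is over admissible $L(t)$ and unforced solutions $p$ of (3) in $\mathcal X$ with $\|p(0)\|\le1$.

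For these solutions, $\int p^*Lp\,dt\le\frac12$. Since $\|Lp\|^2\le2\Delta\,p^*Lp$, the Cauchy–Schwarz inequality in (14) gives the bound $2n\sqrt\Delta$.

To prove (6), list the distances from $p_i$ to the values of its current neighbors as $\delta_{i1}\le\delta_{i2}\le\cdots$. Assign each $(i,r)$ with $\delta_{ir}>0$ to a class $\lambda\in\{1,2,4,\dots\}$ by the rule

$$\lambda\le\frac r{n^{3/2}\delta_{ir}}<2\lambda,$$

omitting the lower restriction when $\lambda=1$. Let $D_\lambda(t)$ be the sum of $\delta_{ir}^2$ over class $\lambda$. We claim that

$$\int_0^\infty D_\lambda\,dt\le24\lambda^{-\eta}.\tag{15}$$

For $\lambda=1$ this follows from $D_1\le2p^*Lp$. For $\lambda\ge2$, consider the vector $(p,-p)$. It obeys the dynamics of Lemma 4 on two copies of the graph, with each leader joined to its copy by an edge of weight $\frac12$. If $(i,r)$ is in class $\lambda$, then node $i$ and its first $r$ neighbors lie in a disc of radius $r/(\lambda n^{3/2})$. The corresponding edge is thus $s_0$-crowded for $s_0=3/(\lambda n^{3/2})$. Each edge is counted at most twice in $D_\lambda$, so (10), with $N=2n$ and squared norm at most $2$, gives (15).

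Let $y_i^\lambda$ be the sum of $\delta_{ir}$ over those $r$ with $(i,r)$ in class $\lambda$. Then $\|Lp\|\le\sum_\lambda\|y^\lambda\|$. Fix $R\ge1$. For the terms with $r\le R$, use the Cauchy–Schwarz inequality at each node. For the others, use $\delta_{ir}\le2\lambda n^{3/2}\delta_{ir}^2/R$ and bound the Euclidean norm by the sum of the entries. This gives

$$\|y^\lambda\|\le\sqrt{RD_\lambda}+2\lambda n^{3/2}D_\lambda/R.$$

Also $\|y^\lambda\|\le\sqrt{nD_\lambda}$. Choose $R=n^{1/3}\lambda^{(2-\eta)/3}$ and apply (15). For an absolute constant $C$,

$$\int_0^{n^2}\|y^\lambda\|\,dt\le C\min\big\{n^{7/6}\lambda^{(1-2\eta)/3},\ n^{3/2}\lambda^{-\eta/2}\big\}.\tag{16}$$

The two expressions agree at $\lambda=n^{2/(2-\eta)}$, where both equal $n^{3/2-1/b}$. It remains to sum (16) over the classes.

- If $\beta<2\sqrt2$, then $\eta>\frac12$, and the first expression sums to $O_\beta(n^{7/6})$.
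- If $\beta=2\sqrt2$, there are $O(\log n)$ equal terms followed by a geometric tail.
- If $\beta>2\sqrt2$, the terms decrease geometrically on both sides of the crossing.

Together with (14), this proves (6). ∎

**Remark 1.** Without isolation the error is much smaller. For constant $Q$ and any $\beta$, diagonalization gives $\int_0^\infty t\|Qp\|^2dt\le\frac14$. Applying the Cauchy–Schwarz inequality on $[1/n,n^2]$ and Lemma 1 on $[0,1/n]$ yields $\int_0^{n^2}\|Qp\|\,dt=O(\sqrt{\log n})$; compare [8]. So the power error is $O(\sqrt{\log n})$. In the frequency loop, $L=(I-GQ^{-1})Q$, and $GQ^{-1}$ is nonnegative with unit column sums. So the frequency error is $O(\sqrt{n\log n})$.

## IV. An Attack That Works at Every Gain

The first attack moves a few hubs around a ring and synchronizes the injection with them. It addresses (P2).

**Theorem 2 (Gain-independent lower bound).** Let $r$ be an integer with $2\le r\le n^{1/3}$. Let $\mathcal G$ have node set $\mathbb Z_n$ and join nodes at cyclic distance at most $r$. In the frequency loop, let node $0$ be the only leader. Under Assumption 1, in both loops and for every $\beta\ge0$,

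$$\frac{n\sqrt r}{16\pi^2}\le\epsilon(\mathcal G,\beta)\le2n\sqrt{2r}.$$

*Proof.* The upper bound is Theorem 1 with $\Delta=2r$.

First consider any constant distribution of admissible Laplacians $L_\sigma$. Let $v\in\mathcal X$ be a real unit eigenvector of $\mathbb E[L_\sigma]+G$ with eigenvalue $\mu$. Choose

$$d_\sigma(t)=\cos\big(\beta\mu(T-t)\big)\,\frac{L_\sigma v}{\|L_\sigma v\|}.$$

The solution of (5) from zero satisfies

$$v^\top e(T)=\mathbb E\|L_\sigma v\|\int_0^T\exp(-\mu t)\cos^2(\beta\mu t)\,dt.$$

As $T\to\infty$, the integral tends to $\frac1{2\mu}\big(1+\frac1{1+4\beta^2}\big)$. Therefore

$$\epsilon(\mathcal G,\beta)\ge\frac{\mathbb E\|L_\sigma v\|}{2\mu}.\tag{17}$$

Now put $H=\lfloor n/r^3\rfloor\ge n/(2r^3)$, and let $\sigma$ be uniform on $\mathbb Z_n$. Call the nodes $\sigma+ar^3$, $0\le a<H$, hubs. Keep the ring edges and, at each hub $i$, the chords $\{i,i+l\}$ with $2\le l\le r$. Isolate all other links.

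Each chord is present with probability $H/n$, so $\mathbb E[L_\sigma]$ is circulant. The unit vector $v_i=\sqrt{2/n}\,\sin(2\pi i/n)$ has zero mean and vanishes at the leader. It is thus an eigenvector in both loops, with

$$\mu=4\sin^2\frac\pi n+\frac Hn\sum_{l=2}^r4\sin^2\frac{\pi l}n\le\frac{8\pi^2}{n^2}.$$

No chord joins two hubs. So at a hub $i$,

$$(L_\sigma v)_i=\sqrt{2/n}\,\operatorname{Im}\big(Z\,\mathrm e^{2\pi ji/n}\big),\qquad Z=4\sin^2\frac\pi n+\sum_{l=2}^r\big(1-\mathrm e^{2\pi jl/n}\big).$$

Since $r\le n/4$, we have $|Z|\ge\sum_{l=2}^r\sin(2\pi l/n)\ge2r^2/n$. Each hub is uniformly distributed on $\mathbb Z_n$. For any $\theta$, the average of $|\sin(\theta+2\pi i/n)|$ is at least the average of its square, which is $\frac12$. Hence

$$\mathbb E\|L_\sigma v\|\ge\frac1{\sqrt H}\,\mathbb E\sum_{\text{hubs }i}|(L_\sigma v)_i|\ge\sqrt{\frac{2H}n}\,\frac{r^2}n\ge\frac{\sqrt r}n.$$

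Substituting into (17) completes the proof. ∎

**Remark 2.** Theorem 2 rules out any bound that tends to zero with increasing $\beta$. Even without switching, (17) gives an error of at least $\frac12$ in the power loop. The factor $1/\sqrt{1+\beta^2}$ in [1] is computed from the response to a constant injection, and does not extend to all bounded injections.

## V. An Attack That Exploits a Large Gain

The second attack builds a chain of stages that oscillate at different frequencies. Switching converts the frequency from one stage to the next, in the manner of an $N$-path filter [16]. When $\beta>0$, the amplitude grows away from the injection. The resulting spiral power law resembles the singular solutions of elliptic equations with complex coefficients [17].

**Theorem 3 (Amplification by the auxiliary layer).** Let Assumption 1 hold, and fix $\beta>0$ and $\delta>0$. For all sufficiently large $n$, there is a graph on $n$ nodes such that

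$$\epsilon(\mathcal G,\beta)\ge n^{3/2-1/b-\delta}$$

in the power loop, and in the frequency loop with a single leader.

We first show that it suffices to make the joint state $\zeta$ large.

**Lemma 5.** Let $\beta>0$. If an attack drives (3) from zero to $\zeta_0$, then $\epsilon(\mathcal G,\beta)\ge k_\beta\|\zeta_0\|/\sqrt{\ln(4n^3)}$, where $k_\beta>0$ depends only on $\beta$.

*Proof.* After reaching $\zeta_0$, freeze the graph, set $d=0$ and restart the clock. A mode with eigenvalue $\mu$ and coefficient $y$ contributes $\operatorname{Re}(\mathrm e^{-c\mu t}y)$ to $e(t)$. Since $\cos\beta t$ and $\sin\beta t$ are linearly independent on $[1,2]$,

$$\int_{1/\mu}^{2/\mu}\big(\operatorname{Re}(\mathrm e^{-c\mu t}y)\big)^2\frac{dt}t=\int_1^2\big(\operatorname{Re}(\mathrm e^{-ct}y)\big)^2\frac{dt}t\ge k_\beta^2|y|^2.$$

Summing over the modes and using Lemma 1 gives $\int_{1/(2n)}^{2n^2}\|e(t)\|^2\,dt/t\ge k_\beta^2\|\zeta_0\|^2$. The claim follows. ∎

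*Proof of Theorem 3.* Below, $C$ and all implied constants depend only on $\beta$ and $\delta$.

*Step 1: Parameters.* For $h>0$, put

$$\nu=2\beta h^2,\qquad x_0=2\cosh h+\frac{j\nu}c,\qquad \mathcal T(x)=\begin{bmatrix}x&-1\\1&0\end{bmatrix}.$$

Since $1+2j\beta/c=(\bar c/b)^2$, we have $x_0=2+h^2(\bar c/b)^2+O(h^4)$. The eigenvalues of $\mathcal T(x_0)$ are therefore $1\pm h\bar c/b+O(h^2)$, and its spectral radius is $1+h/b+O(h^2)$.

Put $\theta=1/b+\delta/2$, and fix $h$ so small that this radius is below $\mathrm e^{\theta h}$. In a suitable induced norm, $\mathcal T(x)$ then has norm at most $\mathrm e^{\theta h}$ for all $x$ in a neighborhood of $x_0$. Fix an integer $m\ge3$ and a number $B$ so large that, with $\kappa=\cos(\pi/m)$, this neighborhood contains $(x_0+y)/\kappa$ whenever $|y|\le3\mathrm e^h/B$.

For a large integer $g$, define

$$a_q=\frac{4\nu B^2}g\,\mathrm e^{2hq},\qquad \Omega_q=\frac{\nu\mathrm e^{-h}a_q}g,\qquad \ell_q=\Big\lceil\frac B{a_q}\Big\rceil.$$

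Let $S$ be the largest integer with $a_S\le g$. Then $\mathrm e^{hS}=\Theta(g)$, $S=O(\log g)$, and $\ell_q=O(g)$ for $0\le q\le S$.

Put $w=\mathrm e^{2\pi j/m}$. The convex hull of the powers of $w$ contains the disc of radius $\kappa$. Barycentric coordinates in a triangulation of this polygon therefore give continuous probability vectors $\pi_q(t)$ on $\mathbb Z_m$ with

$$\sum_{k\in\mathbb Z_m}\pi_{q,k}(t)\,w^k=\kappa\,\mathrm e^{j(\Omega_q-\Omega_{q+1})t}.\tag{18}$$

*Step 2: The network and the attack.* Take a central node $o$, which is the leader in the frequency loop. Take groups $K_{q,l}$ of $g$ nodes for $0\le q\le S$ and $l\in\mathbb Z_m$, and one more group $K_\circ$ of $g$ nodes, each joined to $o$. Define a random graph and an injection by the following independent choices.

1. Each $K_{q,l}$ is a clique. It is joined to $o$ by its own path of $\ell_q$ edges, whose last edge ends at a uniformly chosen member of the group.
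2. For $q<S$, each pair in $K_{q,l}\times K_{q+1,l+k}$ is an edge with probability $a_q\pi_{q,k}(t)/g^2$.
3. Choose a uniform node $i$ of stage $S$, say $i\in K_{S,l}$, and a uniform sign. If the sign is positive, join $i$ to all of $K_\circ$. Set $d_i=\pm\alpha\,\mathrm e^{j\Omega_St}w^l$ with that sign, and set the other entries of $d$ to zero.

The amplitude $\alpha\in\mathbb C$ is chosen in Step 3, and the injection is made real in Step 4.

The construction uses $O(g\log g)$ nodes. We take $g=\Theta(n/\log n)$ and attach any spare nodes to $o$. Let $\mathcal G$ contain every edge that can occur. Every realization is connected.

The injection has mean zero and is independent of choices 1 and 2. So only the edges in choice 3 contribute to $\mathbb E[Ld]$. Each of these has mean weight $1/(2mg)$. Hence $\mathbb E[Ld]$ equals $\frac\alpha{2m}\mathrm e^{j\Omega_St}w^l$ on $K_{S,l}$. It vanishes elsewhere, including on $K_\circ$, because $\sum_lw^l=0$.

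*Step 3: An exact solution of (5).* Assign the value $X_q\mathrm e^{j\Omega_qt}w^l$ to every node of $K_{q,l}$. Assign zero to $o$, to $K_\circ$ and to the spare nodes. The equations at these zero nodes hold because $\sum_lw^l=0$.

On the path to $K_{q,l}$, give the $i$th node from $o$ the group's value multiplied by $u_i/u_{\ell_q}$, where

$$u_0=0,\qquad u_1=1,\qquad u_{i+1}=(2+j\Omega_q/c)u_i-u_{i-1}.$$

This recurrence is exactly (5) at the interior nodes of the path. Our parameters satisfy

$$|\Omega_q/c|\,\ell_q(\ell_q-1)\le\frac{\nu a_q}g\cdot\frac{2B^2}{a_q^2}\le\frac12.$$

Also $u_{i+1}-u_i=1+(j\Omega_q/c)(u_1+\dots+u_i)$. By induction, every increment along the path is within $\frac12$ of $1$. Thus $|u_{\ell_q}|\ge\ell_q/2$, and

$$Y_q:=\frac{u_{\ell_q}-u_{\ell_q-1}}{u_{\ell_q}}\quad\text{satisfies}\quad|Y_q|\le\frac3{\ell_q}\le\frac{3a_q}B.$$

By (18) and its conjugate, the equations on $K_{q,l}$ for $q<S$ reduce to

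$$\Big(\frac{jg\Omega_q}c+Y_q\Big)X_q+a_{q-1}(X_q-\kappa X_{q-1})+a_q(X_q-\kappa X_{q+1})=0,\tag{19}$$

where the term with $a_{q-1}$ is absent for $q=0$. At the last stage they reduce to

$$\frac\alpha{2m}=j\Omega_SX_S+c\Big[\frac{Y_S}gX_S+\frac{a_{S-1}}g(X_S-\kappa X_{S-1})+\frac{X_S}{2m}\Big].\tag{20}$$

Set $X_0=1$, determine $X_1,\dots,X_S$ successively from (19), and define $\alpha$ by (20). This gives an exact solution of (5). It has zero mean, and its norm is at least $\sqrt g$ at all times.

*Step 4: The size of the injection.* Equation (19) at $q=0$ gives $|X_1|\le C$. Put $W_q=\mathrm e^{hq}X_q$. For $1\le q<S$, dividing (19) by $\mathrm e^{-h}a_q$ gives

$$W_{q+1}+W_{q-1}=\frac{x_0+\mathrm e^hY_q/a_q}\kappa\,W_q.$$

By Step 1, $|W_q|\le C\mathrm e^{\theta hq}$. All coefficients in (20) are bounded, since $a_S\le g$. Therefore

$$|\alpha|\le C\mathrm e^{-(1-\theta)hS}\le Cg^{\theta-1}.$$

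The averaged system is contractive by Lemma 1, so its solution from zero approaches the solution in Step 3. In particular, $\alpha\ne0$. By linearity, one of the real injections $\operatorname{Re}d$ and $\operatorname{Im}d$ drives (5) from zero to a state of norm at least $\sqrt g/3$.

Divide this injection by $|\alpha|$, so that its norm is at most $1$. Lemmas 2 and 5 give

$$\epsilon(\mathcal G,\beta)\ge\frac{g^{3/2-\theta}}{C\sqrt{\log n}}.$$

Since $g=\Theta(n/\log n)$ and $\theta=1/b+\delta/2$, the theorem follows. ∎

Combining Theorem 1, Theorem 2 with $r=\lfloor n^{1/3}\rfloor$, and Theorem 3 solves (P3).

**Corollary 1 (Exact exponent).** Under Assumption 1, for both loops and every fixed $\beta\ge0$,

$$\lim_{n\to\infty}\frac{\log\mathcal E_n(\beta)}{\log n}=\max\Big\{\frac76,\ \frac32-\frac1{\sqrt{1+\beta^2}}\Big\}.$$

For $\beta<2\sqrt2$, moreover, $\mathcal E_n(\beta)=\Theta_\beta(n^{7/6})$.

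## VI. Analytical Case Studies

### A. The four-DG test network

The test system of [1] is a ring of four DGs, with DG 1 as leader. Let the attacker isolate one link at a time, each for a quarter of the time. For $v=(0,1,0,-1)^\top/\sqrt2$, we have $\mu=\frac32$ and $\|L_\sigma v\|=\sqrt3$ in every mode. By (17), the worst-case error in both loops is at least $\bar D/\sqrt3$ at every gain.

### B. Effect of the gain in large networks

| $\beta$ | $0$ | $2$ | $2\sqrt2$ | $4$ | $10$ | $50$ |
|---|---|---|---|---|---|---|
| $\gamma(\beta)$ | $7/6$ | $7/6$ | $7/6$ | $1.257$ | $1.400$ | $1.480$ |

The gain $\beta=2$ simulated in [1] lies below the transition. For any fixed $\beta>2\sqrt2$, the networks of Theorem 3 with small $\delta$ have error polynomially larger than $n^{7/6}$. Disconnecting the auxiliary layer on those same networks reduces the error to $O(n^{7/6})$, by Theorem 1.

## VII. Conclusion

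We determined the growth exponent of the worst-case error of the controllers in [1] when the attacker can trigger instantaneous, connectivity-preserving link isolation in both layers while injecting a bounded residual signal. No gain improves on the order $n^{7/6}$ obtained without an auxiliary layer. Every fixed gain above $2\sqrt2$ raises the exponent to $3/2-1/\sqrt{1+\beta^2}$.

For $\beta\ge2\sqrt2$, a factor $n^{o(1)}$ remains between the bounds. The results concern the linear model (2), without saturation or power-flow dynamics, and the attacks in Theorems 2 and 3 use rapid switching of many links. It remains open how much a minimum restoration delay, or a cap on the number of isolated links, lowers the exponent.
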